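# Sequential metamodel-based level-set estimation with common random numbers: The Monte Carlo rate and its sharp constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metamodel-based methods for level-set estimation (LSE) usually simulate design points independently, and their budgets grow with the complexity of the kernel. This paper determines what is possible when seeds can be reused. If the simulator's sample paths lie in the reproducing kernel Hilbert space of any bounded kernel, then under a standard margin condition a sequential procedure with $T$ runs misclassifies a set of expected measure $O(T^{-1/2})$. The bound contains no dimension, information gain, or logarithm, and the heteroscedastic noise law need not be known. For regular level sets we find the exact local minimax constant under Gaussian noise, and approach it for every noise law in this class. A sample-path condition of this kind is shown to be necessary. For rougher paths of mean-square smoothness $r$, seed reuse replaces the boundary dimension $d-1$ in the minimax rate by $(d-1-2r)_+$. Independent sampling and fully synchronized sampling are both polynomially slower.

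**KEYWORDS**

common random numbers, heteroscedastic metamodeling, level-set estimation, minimax risk, sequential sampling

## 1 | INTRODUCTION

A simulation study often has to locate the inputs at which mean performance exceeds a threshold. Two examples illustrate the task.

- Capacity planning: An analyst seeks the service rates that keep expected delay acceptable. One stream of customers can be replayed under many rates.
- Structural design: An engineer seeks the geometries whose expected deflection is tolerable. One random load can be applied to many geometries.

In both cases the experimenter chooses a seed as well as an input for each run. Reusing a seed at several inputs is the method of common random numbers (CRN). We ask how accurately a level set can be estimated from a fixed budget when both choices are made well.

### 1.1 | Relation to existing methods

Sequential LSE with Gaussian process metamodels was developed in [2, 8, 20]. Zhang and Chen [21] treat heteroscedastic simulation through stochastic kriging (SK) [1]. Their budget bound for accuracy $\epsilon$ has order $\gamma_T\beta_T^2\epsilon^{-2}$ up to logarithms, where the information gain $\gamma_T$ and the confidence coefficient $\beta_T$ grow with $T$. They close by asking for a principled allocation of a fixed budget. Instance-dependent guarantees based on optimal design appear in [14, 19].

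These analyses use independent noise across runs. Zhang and Chen exclude CRN explicitly, citing the finding that it need not improve SK prediction [4]. Seed selection has been studied for Bayesian optimization [16]. *We know of no earlier result on the optimal LSE risk when seeds can be reused.*

The closest work concerns estimation of the whole response surface. Multilevel Monte Carlo runs many seeds at few points and few seeds at many points. Heinrich and Sindambiwe [12] and Heinrich [10, 11] used it to obtain optimal rates for parametric integration in classical smoothness classes. Rosenbaum and Staum [17] brought it to simulation metamodeling, and Haji-Ali et al. [9] combined it with weighted least squares. We borrow the multilevel idea from this literature. For finitely many correlated outputs, allocation over groups of outputs is studied in [6, 18]. *These results do not give a level-set guarantee for an arbitrary kernel, or the best constant among sequential LSE procedures.*

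### 1.2 | Our contributions

First, we prove a finite-budget bound at the Monte Carlo rate for every bounded kernel, with no condition on its eigenvalues (Theorem 1). Second, we identify the sharp constant. It is approached without knowledge of the noise (Theorem 2), and under Gaussian noise no sequential procedure can improve it, even knowing the noise law (Theorem 3). Third, we find the minimax rates for rough sample paths and show that the two conventional uses of seeds fall polynomially short (Theorem 4).

Section 2 gives the background. Section 3 presents the procedures and results, and Section 4 concludes. The proofs are in the appendices.

## 2 | BACKGROUND REVIEW

### 2.1 | Simulation with reusable seeds

A run at input $x\in\mathcal X$ with seed $\omega$ returns
$$Y(x,\omega)=f(x)+\varepsilon(x,\omega),\qquad \mathbb E\,\varepsilon(x)=0,\qquad \mathbb E\,\varepsilon(x)^2=\mathrm V(x).$$
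The seeds $\omega_1,\omega_2,\dots$ are independent and identically distributed. A procedure repeatedly chooses an input and the index of a new or old seed, using past outputs and its own randomization. It observes only the outputs. Every run costs one unit.

> **Assumption 1.** $Y(x,\omega)=\langle\theta(\omega),\phi(x)\rangle$ in a separable Hilbert space, where $\phi$ is known and measurable, $\sup_x\|\phi(x)\|\le\kappa$, and $\mathbb E\|\theta\|^2\le B^2$.

Thus the sample paths lie in the reproducing kernel Hilbert space (RKHS) of $K(x,x')=\langle\phi(x),\phi(x')\rangle$. In [21], RKHS membership is required of the mean only. We require it of the paths, but we need neither sub-Gaussian noise nor a known variance function.

### 2.2 | Recovery of a function from point values

We use one result from approximation theory.

> **Proposition 1.** *(Theorem 1 in [7]) There are universal constants $C_1,C_2\ge1$ with the following property. For every $k$-dimensional subspace $E\subset L^2(\nu)$ there is a randomized reconstruction $P$, using at most $C_1k$ point values, such that*
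> $$\mathbb E\|Pu-u\|_{L^2(\nu)}^2\le C_2\operatorname{dist}(u,E)^2\quad\text{for all }u\in L^2(\nu).$$

The reconstruction is a weighted least squares fit. A constructive version is given in [5].

## 3 | SEQUENTIAL LEVEL-SET ESTIMATION WITH COMMON RANDOM NUMBERS

### 3.1 | Problem setup

Let $\mu$ be a finite measure on $\mathcal X$, such as volume or the uniform measure on a prediction set. Given a threshold $h$, put $g=f-h$ and $H=\{g>0\}$. The risk of an estimate $\hat H$ is $\mathbb E\,\mu(\hat H\triangle H)$. It controls the F1 score used in [21], since
$$1-\mathrm{F1}=\frac{\mu(\hat H\triangle H)}{\mu(\hat H)+\mu(H)}.$$
Some results use the margin condition
$$\mu(|g|\le t)\le Lt\quad\text{for all }t>0.\tag{1}$$

### 3.2 | Multilevel elimination

We begin with a metamodel whose error bound is the same for every weighting of the inputs.

> **Lemma 1.** *Under Assumption 1, for every probability measure $\nu$ on $\mathcal X$ and every real $n>0$, there is an estimator $\hat f$ using at most $n$ runs such that*
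> $$\mathbb E\|\hat f-f\|_{L^2(\nu)}^2\le c_0B^2\kappa^2/n,\qquad c_0=104\,C_1C_2.$$
> *Its construction uses only $\phi$, $\nu$, and $n$.*

Because $\nu$ is arbitrary, the lemma applies on the current uncertain set, however small or irregular that set is. Algorithm 1 uses this at successively finer resolutions. In this subsection $h$ may be any known measurable function of $x$.

**Algorithm 1.** Multilevel elimination

**Input:** $\phi,\kappa,B,\mu,h$, and a budget $T>0$.

1. Put $t_j=2^jB\kappa\sqrt{32c_0/T}$. Let $J\ge0$ be the least integer with $t_J\ge B\kappa$.
2. Set $M_J=\{|h|\le B\kappa\}$. Label all other points by the sign of $-h$.
3. **For** $j=J,J-1,\dots,0$, stopping if $\mu(M_j)=0$:
   - Obtain $\hat f_j$ from Lemma 1 with fresh seeds, $\nu=\mu(\cdot\mid M_j)$, and $n=2^{-j/2}T/4$.
   - Label each $x\in M_j$ with $|\hat f_j(x)-h(x)|>t_j$ by the sign of $\hat f_j(x)-h(x)$. The remaining points form $M_{j-1}$.
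4. Label any remaining points arbitrarily.

> **Theorem 1.** *Under Assumption 1, Algorithm 1 uses at most $T$ runs and, with the universal constant $c=4\sqrt{32c_0}$,*
> $$\mathbb E\,\mu(\hat H\triangle H)\le2\int\min\left\{1,\left(\frac{cB\kappa}{\sqrt T\,|g(x)|}\right)^{3/2}\right\}d\mu(x).\tag{2}$$

> **Corollary 1.** *If (1) also holds, then $\mathbb E\,\mu(\hat H\triangle H)\le6cLB\kappa/\sqrt T$.*

Spending the entire budget at one input gives a standard error of at most $B\kappa/\sqrt T$ there. In the aggregate sense of (2), Algorithm 1 reaches that resolution over the whole input space, even if there are many more inputs than runs. The bound remains valid when every point left for Step 4 is counted as an error, as in the conservative F1 score of [21]. It concerns expected misclassification and does not certify all labels simultaneously.

### 3.3 | The sharp constant

We now take $h$ constant and ask for the best coefficient of $T^{-1/2}$.

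> **Assumption 2.** $\mathcal X=[0,1]^d$, $\mu$ is Lebesgue measure, and $f$ is continuously differentiable. The set $\Gamma=\{f=h\}$ is nonempty and lies in the interior of $\mathcal X$, and $\nabla f\ne0$ on $\Gamma$.

Let $m$ be surface measure on $\Gamma$ divided by $|\nabla f|$.

> **Definition 1.** The *boundary complexity* of the noise is
> $$\Lambda=\inf\ (\mathbb E\|\vartheta\|^2)^{1/2}\int_\Gamma\|\chi(x)\|\,dm(x).$$
> The infimum is over random elements $\vartheta$ of $\ell^2$ with finite second moment and measurable maps $\chi:\Gamma\to\ell^2$ such that $\varepsilon(x)=\langle\vartheta,\chi(x)\rangle$ almost surely, for $m$-almost every $x$. If there is no such representation, $\Lambda=\infty$.

In words, we choose the RKHS that holds the noise along the boundary most economically. We always have $\Lambda\ge\int\sqrt{\mathrm V}\,dm$, and Assumption 1 gives $\Lambda\le B\kappa\,m(\Gamma)$.

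We need a finite-dimensional allocation. For a positive definite matrix $\Sigma$ and positive weights $w$, both indexed by a finite set $Z$, define
$$\lambda(\Sigma,w)=\min\Big\{\sum_zw_z\sqrt{G_{zz}}:\ G\succ0,\ \operatorname{tr}(G^{-1}\Sigma)\le1\Big\}.\tag{3}$$
Write $[\Sigma_S^{-1}]$ for the inverse of the principal submatrix on $S\subset Z$, padded with zeros.

> **Lemma 2.** *The minimum in (3) is attained. Every minimizer satisfies*
> $$G^{-1}=\sum_{S\neq\emptyset}p_S[\Sigma_S^{-1}],\qquad\sum_Sp_S|S|=1,$$
> *with the positive weights $p_S$ in (B1).*

This is an allocation in the grouped framework of [6, 18]. Its proof rests on a determinantal identity found in [15]. It serves here as a tool, and we claim no priority for it.

Fix an integer $q$. Let $Z$ be the grid of mesh $1/q$, let $N=|Z|$, and let $\psi_z$ be the multilinear hat functions. Write $\mathcal Iu=\sum_zu(z)\psi_z$, and put
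$$\rho=N^{-2},\qquad\eta=q^{-1}+\sup_{|x-x'|_\infty\le1/q}\|\phi(x)-\phi(x')\|.$$
For continuous $\phi$ we have $\eta\to0$ as $q\to\infty$. We take $q$ large enough that $\eta<1/4$.

**Algorithm 2.** Boundary-weighted allocation

**Input:** $\phi,B,h,q,T$. Each step uses fresh seeds.

1. *Pilot.* Run $\lceil\sqrt T\rceil$ seeds on all of $Z$ and form the sample covariance. Obtain $\tilde f$ from Lemma 1 with $\nu=\mu$ and $n=\sqrt T$. With $t=T^{-1/10}$, compute the weights
$$t^{-1}\int\psi_z\,\big(1-|\tilde f-h|/t\big)_+\,d\mu.$$
Clip these weights and the covariance eigenvalues to $[\rho,1/\rho]$, obtaining $\hat w$ and $\hat\Sigma$.
2. *Grid values.* Obtain $G$ and $(p_S)$ from Lemma 2 for $(\hat\Sigma,\hat w)$. For each nonempty $S$, run $n_S=\lceil(1-2\eta)Tp_S\rceil$ new seeds at all points of $S$. With $\bar Y_S$ the zero-padded sample mean, set
$$\hat f_Z=G\sum_Sp_S[\hat\Sigma_S^{-1}]\bar Y_S.$$
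3. *Classification.* Apply Algorithm 1 to the simulator $Y-\mathcal IY$, with threshold $h-\mathcal I\hat f_Z$, feature bound $\eta$, and budget $\eta T/(2^d+1)$.

One evaluation of $Y-\mathcal IY$ takes at most $2^d+1$ runs. The pilot and the rounding cost $o(T)$, so the total is at most $T$ for large $T$.

For a function $p$, let $\mathcal R_T(p)$ denote $\sqrt T$ times the risk when the simulator is $Y+p/\sqrt T$. The true level set is then that of $f+p/\sqrt T$.

> **Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\phi$ is continuous, and $\mathbb E\|\theta\|^2<B^2$. Then Algorithm 2 satisfies, for every $R<\infty$,*
> $$\limsup_{q\to\infty}\ \limsup_{T\to\infty}\ \sup_{\|v\|\le R}\mathcal R_T(\langle v,\phi\rangle)\le\sqrt{2/\pi}\;\Lambda.$$

For the converse, let the noise be Gaussian with continuous covariance. It can be written as $\varepsilon(x)=\sum_i\xi_iu_i(x)$, with independent standard normal $\xi_i$ and continuous $u:\mathcal X\to\ell^2$.

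> **Theorem 3.** *For such noise, under Assumption 2 alone, every sequence of procedures using at most $T$ runs satisfies*
> $$\lim_{R\to\infty}\ \liminf_{T\to\infty}\ \sup_{\|a\|\le R}\mathcal R_T(\langle a,u\rangle)\ge\sqrt{2/\pi}\;\Lambda.$$
> *This includes the case $\Lambda=\infty$. The procedures may know $f$ and the noise law.*

Under Assumption 1 we have $\langle a,u\rangle=\langle v,\phi\rangle$ with $v=\mathbb E[\theta\sum_ia_i\xi_i]$ and $\|v\|\le B\|a\|$. Theorem 2 therefore covers the alternatives in Theorem 3, and **$\sqrt{2/\pi}\,\Lambda$ is the exact local minimax constant**.

Three consequences follow. Ignorance of the noise covariance has no first-order cost. The choice of kernel has none either, provided its RKHS contains the paths. Finally, for Gaussian noise, a finite local minimax constant requires the noise along $\Gamma$ to lie in some RKHS, so a condition like Assumption 1 is unavoidable.

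### 3.4 | Generalization to rough sample paths

Many discrete-event simulators have discontinuous paths, so we also consider smoothness in mean square. Let $\mathcal X=[0,1]^d$ with Lebesgue measure, $d\ge2$, $s>1$, and $0\le r<s$. Let $\mathcal C(s,r)$ consist of the simulators for which

- condition (1) holds;
- the Hölder norm $\|g\|_{C^s}$ is at most $B$;
- the map $x\mapsto\varepsilon(x,\cdot)$ into the square-integrable random variables has $C^r$ norm at most $B$.

For $r=0$, the last condition means only that $\mathrm V\le B^2$. Take $B$ and $L$ to be sufficiently large constants. Call a procedure *independent* if it never reuses a seed. Call it *fully synchronized* if, for some $k,n$ fixed in advance with $kn\le T$, it runs $k$ sequentially chosen points on the same $n$ seeds.

> **Theorem 4.** *Let $D=(d-1-2r)_+$.*
>
> *(a) If $2r\ne d-1$, the minimax risk over $\mathcal C(s,r)$ is of order $T^{-s/(2s+D)}$. If $2r=d-1$, it lies between constant multiples of $T^{-1/2}$ and $T^{-1/2}\log T$.*
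>
> *(b) Every independent or fully synchronized procedure has worst-case risk at least a constant times $T^{-s/(2s+d-1)}$. This holds even when $\varepsilon(x,\omega)=\xi(\omega)$ is a single standard normal variable.*

The exponent in (b) is familiar from active learning with independent labels [3, 13]. For integer $s>d/2$, the instances used in (b) satisfy Assumption 1, with bounded $B$, for the Matérn kernel whose RKHS is the Sobolev space $H^s$. Algorithm 1 thus improves polynomially on every independent procedure, including those of [21], on the same class and under the same loss.

Suppose next that outputs are bounded, and that $Y(x)-Y(x')=O(|x-x'|)$ outside an event of probability $O(|x-x'|)$. Then $r=1/2$. Despite the jumps, seed reuse removes one dimension, and in the plane it gives the Monte Carlo rate up to a logarithm.

## 4 | CONCLUSION

Allocating seeds as well as inputs changes the rate at which level sets can be estimated. With sample paths in an RKHS, the rate is $T^{-1/2}$ for every bounded kernel, and the optimal constant depends only on the noise and the slope along the boundary. Both conventional uses of seeds miss this gain.

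The results are theoretical. We have not optimized the universal constant in Theorem 1, and Algorithm 2 uses exponentially many groups in the grid size. Practical implementations and numerical comparisons remain to be developed.

## APPENDIX A. PROOF OF THEOREM 1

### A.1. Proof of Lemma 1

Rescale so that $\kappa=1$. The map $v\mapsto\langle v,\phi\rangle$ into $L^2(\nu)$ has squared Hilbert–Schmidt norm $\int\|\phi\|^2d\nu\le1$. Its singular value decomposition gives
$$Y=\sum_i\sqrt{\lambda_i}\,\theta_ie_i,\qquad\sum_i\lambda_i\le1,\qquad\sum_i\theta_i^2\le\|\theta\|^2,$$
with $(e_i)$ orthonormal in $L^2(\nu)$. For $j\ge0$ define
$$E_j=\operatorname{span}\{e_i:\lambda_i>2^{-j}\},\qquad k_j=\dim E_j,$$
$$d_j=\mathbb E\operatorname{dist}(Y,E_j)^2=\mathbb E\sum_{\lambda_i\le2^{-j}}\lambda_i\theta_i^2.$$
Summing a geometric series for each $i$ yields
$$\sum_{j\ge0}2^{-j}k_j\le2\sum_i\lambda_i\le2,\qquad\sum_{j\ge0}2^jd_j\le2\,\mathbb E\sum_i\theta_i^2\le2B^2.\tag{A1}$$

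Let $P_j$ be the reconstruction of Proposition 1 for $E_j$, randomized independently of the seed. Since $E_0=\{0\}$, take $P_0=0$. For $j=1,\dots,J$, average $2^{J-j}$ independent copies of $P_jY-P_{j-1}Y$. Each copy uses one new seed for both terms, and new randomization. Let $\hat f$ be the sum of these averages.

By (A1), the number of runs is at most
$$\sum_{j=1}^J2^{J-j}\cdot2C_1k_j\le4C_12^J.$$
The expectations telescope to $\mathbb EP_JY$, so the squared bias is at most $C_2d_J\le C_22^{-J}B^2$. By independence and (A1), the integrated variance is at most
$$\sum_{j=1}^J2^{j-J}\cdot2C_2(d_j+d_{j-1})\le12C_22^{-J}B^2.$$
Choose the largest $J\ge0$ with $4C_12^J\le n$. If there is none, take $J=0$, which gives $\hat f=0$ at no cost. In both cases $2^{-J}\le8C_1/n$, and the lemma follows. ∎

### A.2. Proof of Theorem 1 and Corollary 1

The budget is respected because $\sum_{j\ge0}2^{-j/2}<4$. The labels in Step 2 are correct because $|f|\le B\kappa$.

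Let $W_j=\{x\in M_j:|\hat f_j-f|>t_j\}$, with $W_{J+1}=\emptyset$. A point wrongly labeled in epoch $j$ belongs to $W_j$. Moreover,
$$M_j\subset W_{j+1}\cup\{|g|\le t_{j+2}\},\qquad-1\le j\le J.\tag{A2}$$
For $j<J$ this follows from the labeling rule. For $j=J$ it holds because $|g|\le2B\kappa$ on $M_J$.

Put $b_j=\mathbb E\mu(W_j)$ and $F(t)=\mu(|g|\le t)$. Lemma 1, applied conditionally on earlier epochs, and Markov's inequality give
$$b_j\le\frac{c_0B^2\kappa^2}{(2^{-j/2}T/4)\,t_j^2}\,\mathbb E\mu(M_j)\le\frac{2^{-3j/2}}8\big(b_{j+1}+F(t_{j+2})\big).$$
Summing over $j$ and rearranging,
$$\sum_jb_j\le\frac17\sum_{j\ge0}2^{-3j/2}F(2^{j+2}t_0)\le\frac27\int\min\{1,(4t_0/|g|)^{3/2}\}\,d\mu.$$
By (A2) with $j=-1$, every wrongly labeled or leftover point lies in $\bigcup_jW_j\cup\{|g|\le2t_0\}$. The measure of $\{|g|\le2t_0\}$ is at most the last integral. This proves (2).

Under (1), for every $t>0$,
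$$\int\min\{1,(t/|g|)^{3/2}\}\,d\mu\le\int_0^1F(ty^{-2/3})\,dy\le3Lt,$$
which gives the corollary. ∎

## APPENDIX B. PROOF OF LEMMA 2

Every feasible $G$ satisfies $G\succeq\Sigma$, and the objective bounds its diagonal. Hence a minimizer exists. By scaling, the constraint is active there.

The gradient of the objective is a positive diagonal matrix. The Lagrange condition therefore says that $\Delta=G^{-1}\Sigma G^{-1}$ is positive diagonal. Put $W=\Delta^{1/2}\Sigma\Delta^{1/2}$. Then $(\Delta^{1/2}G\Delta^{1/2})^2=W$, so
$$G^{-1}=\Delta^{1/2}W^{-1/2}\Delta^{1/2},\qquad W^{-1/2}=\frac1\pi\int_0^\infty(W+tI)^{-1}t^{-1/2}\,dt.$$
Let $N=|Z|$. Differentiating $\det(W+tI)=\sum_St^{N-|S|}\det W_S$ with respect to $W$ gives
$$(W+tI)^{-1}=\sum_{S\ne\emptyset}\frac{t^{N-|S|}\det W_S}{\det(W+tI)}\,[W_S^{-1}].$$
Since $\Delta^{1/2}[W_S^{-1}]\Delta^{1/2}=[\Sigma_S^{-1}]$, the claimed expansion holds with
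$$p_S=\frac{\det W_S}{\pi}\int_0^\infty\frac{t^{N-|S|-1/2}}{\det(W+tI)}\,dt\in(0,\infty).\tag{B1}$$
Finally, $1=\operatorname{tr}(G^{-1}\Sigma)=\sum_Sp_S|S|$. ∎

We record two facts for the next proof. The function $\lambda$ is continuous, since it is monotone and homogeneous in each argument. Also, if $(\Sigma,w)$ ranges over a compact subset of its domain, comparison with the feasible matrix $N\Sigma$ confines $G$, $\Delta$, and $W$ to compact sets of positive definite matrices. The $p_S$ are then bounded away from zero.

## APPENDIX C. PROOF OF THEOREM 2

### C.1. Volume near the boundary

Let $\pi_T$ be the image of $\sqrt T\mu$ under $x\mapsto(x,\sqrt Tg(x))$.

> **Lemma 3.** *Under Assumption 2, there is $L$ such that $\pi_T(\mathcal X\times[-\ell,\ell])\le L\ell$ for all $\ell,T>0$. As $T\to\infty$, $\pi_T$ converges vaguely to $m\otimes dy$ on $\mathcal X\times\mathbb R$.*

*Proof.* Cover $\Gamma$ by finitely many open cubes, on each of which some partial derivative $\partial_if$ is bounded away from zero. Outside these cubes $|g|$ is bounded below. Integrating first along the $i$th coordinate proves (1), which is the first claim.

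For the second claim, a partition of unity reduces the problem to a test function supported over one cube. Substitute $y=\sqrt Tg(x)$ for $x_i$. The measure becomes $dx_{-i}\,dy/|\partial_if(x)|$. Dominated convergence applies, and on $\Gamma$ we have $dx_{-i}/|\partial_if|=dm$. ∎

### C.2. The grid estimate

Fix $q$. Let $p=\langle v,\phi\rangle$ with $\|v\|\le R$. These functions form a relatively compact subset of $C(\mathcal X)$. For large $T$, all the shifted simulators satisfy Assumption 1 with the same $B$. All limits in $T$ below are uniform in $v$.

Let $\Sigma$ be the noise covariance on $Z$, and put $m_z=\int\psi_z\,dm$. The sample covariance converges in probability to $\Sigma$. With $f$ in place of $\tilde f$, the pilot weights converge to $m_z$ by Lemma 3. That replacement changes them by at most
$$t^{-2}\|\tilde f-f\|_{L^1}=O_{\mathbb P}(T^{1/5-1/4})\to0.$$
Thus $(\hat\Sigma,\hat w)$ converges in probability to the clipped pair $(\Sigma^\circ,w^\circ)$. For large $q$ the upper clipping is inactive in the limit, because $\|\Sigma\|\le NB^2\kappa^2$ and $m_z\le m(\Gamma)$. Hence
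$$\Sigma\preceq\Sigma^\circ\preceq\Sigma+\rho I,\qquad w_z^\circ=\max(m_z,\rho).\tag{C1}$$

Let $e_T$ be $\sqrt T$ times the error of $\hat f_Z$. By Lemma 2, it has mean zero given the pilot. Let $\alpha$ be the least number with $\Sigma\preceq\alpha\hat\Sigma$. The conditional covariance of $e_T$ is
$$T\sum_S\frac{p_S^2}{n_S}\,G[\hat\Sigma_S^{-1}]\,\Sigma\,[\hat\Sigma_S^{-1}]G\preceq\frac{\alpha}{1-2\eta}\,G.$$
Clipping makes this uniformly bounded.

Each coordinate of $e_T$ is a linear combination of the independent centered group means scaled by $\sqrt{n_S}$. By Appendix B, the coefficients are bounded and $\min_Sn_S\to\infty$, uniformly over pilot outcomes. The central limit theorem and the second-moment bound give
$$\mathbb E(|e_{T,z}|\mid\text{pilot})\le\sqrt{2/\pi}\,\sqrt{\alpha G_{zz}/(1-2\eta)}+o(1)$$
uniformly. Also $\sum_zm_z\sqrt{G_{zz}}\le\max_z(m_z/\hat w_z)\,\lambda(\hat\Sigma,\hat w)$. By (C1) and bounded convergence,
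$$\limsup_T\ \mathbb E\sum_zm_z|e_{T,z}|\le\sqrt{2/\pi}\ \frac{\lambda(\Sigma^\circ,w^\circ)}{\sqrt{1-2\eta}}.\tag{C2}$$

### C.3. The classification error

The simulator in Step 3 has feature map $\phi(x)-\sum_z\psi_z(x)\phi(z)$, of norm at most $\eta$. Its mean minus its threshold is $g+(p+\mathcal Ie_T)/\sqrt T$. Put $\tau=cB\sqrt{(2^d+1)\eta}$. Given Steps 1 and 2, Theorem 1 bounds $\sqrt T$ times the risk by $\Psi_T(p,\mathcal Ie_T)$, where
$$\Psi_T(p,b)=\int\Big(\big|\mathbf 1_{\{y+p>0\}}-\mathbf 1_{\{y+p+b>0\}}\big|+2\min\{1,(\tau/|y+p+b|)^{3/2}\}\Big)\,d\pi_T(x,y).$$
The first part of Lemma 3 gives
$$\Psi_T(p,b)\le5L(\|p\|_\infty+\|b\|_\infty)+12L\tau.\tag{C3}$$

Suppose $p_T\to p$ and $b_T\to b$ in $C(\mathcal X)$. For any $\delta>0$, the first integrand is eventually supported where $y$ is within $\delta$ of the interval between $-p(x)$ and $-p(x)-b(x)$. This compact set has limiting measure $\int|b|\,dm+2\delta m(\Gamma)$.

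The second integrand is continuous and converges uniformly. Its integral over $|y|>\ell$ is $O(\ell^{-1/2})$, uniformly in $T$, and its integral with respect to $dy$ is $12\tau$. Lemma 3 now yields
$$\limsup_T\Psi_T(p_T,b_T)\le\int|b|\,dm+12\tau m(\Gamma).$$
By compactness,
$$\Psi_T(p,\mathcal Ie)\le\sum_zm_z|e_z|+12\tau m(\Gamma)+o(1),$$
uniformly over our functions $p$ and over bounded $e$. Large values of $e_T$ are negligible by (C3) and the second-moment bound. With (C2), this gives
$$\limsup_T\sup_{\|v\|\le R}\mathcal R_T(\langle v,\phi\rangle)\le\sqrt{2/\pi}\ \frac{\lambda(\Sigma^\circ,w^\circ)}{\sqrt{1-2\eta}}+12\tau m(\Gamma).\tag{C4}$$

### C.4. Refining the grid

As $q\to\infty$, both $\eta$ and $\tau$ vanish. It remains to prove that $\limsup_q\lambda(\Sigma^\circ,w^\circ)\le\Lambda$.

Take a representation in Definition 1 with $\mathbb E\|\vartheta\|^2=1$ and $\int\|\chi\|\,dm<\infty$. When $m_z\ge\rho$, put
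$$\chi_z=\frac1{m_z}\int\psi_z\chi\,dm,\qquad r_z=\phi(z)-\frac1{m_z}\int\psi_z\phi\,dm,$$
so that $\|r_z\|\le\eta$. Otherwise put $\chi_z=0$ and $r_z=\phi(z)$. In both cases
$$\varepsilon(z)=\langle\vartheta,\chi_z\rangle+\langle\theta-\mathbb E\theta,r_z\rangle\quad\text{almost surely}.$$
Let $\zeta$ be an independent standard normal vector in $\mathbb R^Z$, and let $\mathbf e_z$ be the coordinate vectors. For $\delta>0$ define
$$\Theta=\big(\vartheta,\ \delta(\theta-\mathbb E\theta),\ \delta\zeta/\sqrt N\big),\qquad F_z=\big(\chi_z,\ r_z/\delta,\ \sqrt{N\rho}\,\mathbf e_z/\delta\big).$$
The vector $X=(\langle\Theta,F_z\rangle)_z$ has mean zero and covariance $\Sigma+\rho I$. The Gram matrix $G'$ of the $F_z$ is positive definite, and $X^\top G'^{-1}X$ is the squared norm of the projection of $\Theta$ onto their span. Therefore
$$\operatorname{tr}(G'^{-1}\Sigma^\circ)\le\mathbb E\|\Theta\|^2\le1+\delta^2(B^2+1).$$
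Since $N\rho=1/N$, we also have
$$\sum_zw_z^\circ\sqrt{G'_{zz}}\le\int\|\chi\|\,dm+\frac1\delta\left(\eta\,m(\Gamma)+\frac\kappa N+\frac{m(\Gamma)+1}{\sqrt N}\right).$$
Rescaling $G'$ to be feasible in (3), we obtain
$$\limsup_q\lambda(\Sigma^\circ,w^\circ)\le\sqrt{1+\delta^2(B^2+1)}\int\|\chi\|\,dm.$$
Let $\delta\to0$ and take the infimum over representations. With (C4), this proves the theorem. ∎

## APPENDIX D. PROOF OF THEOREM 3

**The information in one run.** After subtracting $f(x)$, a run at $x$ with seed $j$ reveals $\langle\xi^{(j)}+a/\sqrt T,u(x)\rangle$. Orthogonalize $u(x)$ against the vectors already used with that seed, and normalize. Run $t$ is then equivalent to observing
$$\langle a,w_t\rangle/\sqrt T+N_t,$$
where $w_t$ is a unit vector determined by the past and the procedure's randomization. Orthogonal Gaussian components are independent, so by induction $N_t$ is standard normal given $a$, the past, and $w_t$. If the orthogonalized vector is zero, the run is uninformative and we set $w_t=0$.

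Give the first $k$ coordinates of $a$ the prior $\mathcal N(0,k^2I_k)$, and set the others to zero. A superscript $(k)$ denotes truncation to these coordinates. The posterior is Gaussian with precision
$$Q=k^{-2}I_k+A,\qquad A=\frac1T\sum_tw_t^{(k)}w_t^{(k)\top},\qquad\operatorname{tr}A\le1.$$
Its mean $\bar a$ satisfies $\mathbb E\|\bar a\|^2\le k^3$. Define
$$\sigma_A(x)^2=u^{(k)}(x)^\top Q^{-1}u^{(k)}(x),\qquad\Lambda_k=\min_{A\succeq0,\ \operatorname{tr}A\le1}\int\sigma_A\,dm.$$

**The Bayes risk.** Write $y=\sqrt Tg(x)$, and let $\Phi$ be the standard normal distribution function. Any label at $x$ is wrong with posterior probability at least
$$F_{\bar a,A}(x,y)=\Phi\big(-|y+\langle\bar a,u(x)\rangle|/\sigma_A(x)\big),$$
which we define as zero when $\sigma_A(x)=0$.

Count only the errors in the band $|y|<\ell$. By Lemma 3, this scaled loss is at most $L\ell$. Hence, for $M^2>k^3$,
$$\sup_{\|a\|\le R}\mathcal R_T(\langle a,u\rangle)\ge\Big(1-\frac{k^3}{M^2}\Big)\inf_{\|b\|\le M,\ A}\int_{|y|<\ell}F_{b,A}\,d\pi_T-L\ell\,\mathbb P(\|a\|>R),$$
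where $b\in\mathbb R^k$ and the probability is under the prior.

The pairs $(b,A)$ range over a compact set. The integrand, including the indicator of the open band, is jointly lower semicontinuous in $(b,A,x,y)$. By Lemma 3, the lower limit of the infimum is at least the same infimum with $m\otimes dy$ in place of $\pi_T$.

Now let $R\to\infty$, then $\ell\to\infty$, and then $M\to\infty$. We have
$$\int_{\mathbb R}F_{b,A}(x,y)\,dy=\sqrt{2/\pi}\,\sigma_A(x).$$
The convergence in $\ell$ is uniform, because $\sigma_A$ and $\langle b,u\rangle$ are uniformly bounded. Thus the left side in Theorem 3 is at least $\sqrt{2/\pi}\,\Lambda_k$ for every $k$.

**Letting $k$ grow.** We show that $\liminf_k\Lambda_k\ge\Lambda$, and may assume that this lower limit is finite. Let $Q_k$ be the precision matrices at the minimizers, so that $\operatorname{tr}Q_k\le1+1/k$. Along a subsequence attaining the lower limit, they converge entrywise to a positive semidefinite operator $Q_\infty$ on $\ell^2$ with trace at most one.

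For every finitely supported $b$,
$$\liminf_k\ u^{(k)\top}Q_k^{-1}u^{(k)}\ge2\langle b,u\rangle-\langle b,Q_\infty b\rangle.$$
The supremum of the right side over $b$ is $\|Q_\infty^{-1/2}u\|^2$. Here the inverse is the pseudoinverse, and the value is infinite outside the range of $Q_\infty^{1/2}$. By Fatou's lemma, $\chi=Q_\infty^{-1/2}u$ is defined $m$-almost everywhere and
$$\int\|\chi\|\,dm\le\liminf_k\Lambda_k.$$
The random element $\vartheta=Q_\infty^{1/2}\xi$ satisfies $\mathbb E\|\vartheta\|^2\le1$ and $\langle\vartheta,\chi(x)\rangle=\varepsilon(x)$. Hence $\Lambda\le\liminf_k\Lambda_k$. ∎

## APPENDIX E. PROOF OF THEOREM 4

Constants in this appendix depend only on $d,s,r,B,L$.

### E.1. Upper bound

Let $\mathcal I_j$ be piecewise tensor polynomial interpolation of degree $\lceil s\rceil$ on the dyadic cubes of side $2^{-j}$, and put $\mathcal I_{-1}=0$. Taylor's theorem, for scalar and Hilbert-valued functions, gives at every point
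$$|f-\mathcal I_jf|\lesssim2^{-js},\qquad\operatorname{Var}\big((\mathcal I_j-\mathcal I_{j-1})Y\big)\lesssim4^{-jr}.$$

**Estimation on a thin set.** Suppose a union of level-$J$ cubes meets $O(2^{j(d-1)})$ cubes at each level $j\le J$. Put
$$S_J=\sum_{j=0}^J2^{j((d-1)/2-r)},\qquad n_j=\big\lceil\delta^{-2}S_J\,2^{-j((d-1)/2+r)}\big\rceil.$$
On this set, average $(\mathcal I_j-\mathcal I_{j-1})Y$ over $n_j$ fresh seeds and sum over $j\le J$. At every point the bias is $O(2^{-Js})$ and the variance is $O(\sum_j4^{-jr}/n_j)=O(\delta^2)$. The cost is
$$O\big(\delta^{-2}S_J^2+2^{J(d-1)}\big).\tag{E1}$$

**Finding the thin set.** Start with the unit cube. For $j=1,\dots,J$, subdivide the retained cubes and estimate $f$ at the new centers, using the estimator above with top level $j$ and $\delta=2^{-j}$. Take medians of $O(J)$ independent repetitions. By Chebyshev's inequality, Hoeffding's inequality, and a union bound, all errors at all levels $j$ are at most $C2^{-j}$, with probability at least $1-2^{-Js}$.

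Retain a cube if its estimate is within $C'2^{-j}$ of $h$. Otherwise label it by the sign of the difference. Since $f$ is Lipschitz, a large enough $C'$ makes all these labels correct on the good event. On that event the retained cubes lie in $\{|g|\le C''2^{-j}\}$, so by (1) there are at most $LC''2^{j(d-1)}$ of them. If this count is ever exceeded, stop and return an arbitrary answer. The thinness condition thus holds whenever the estimator is used.

**Final labels.** On the last retained set, use the estimator with $\delta=2^{-Js}$ and label by comparison with $h$. By Chebyshev's inequality and (1), the total risk is at most
$$2^{-Js}+\int\min\{1,C4^{-Js}/g^2\}\,d\mu\lesssim2^{-Js}.$$
By (E1), the total cost is
$$O\big(4^{Js}S_J^2+J\,4^JS_J^2+J\,2^{J(d-1)}\big)=O(4^{Js}S_J^2).$$
Here we used $s>1$, $s>r$, and $S_J^2\ge2^{J(d-1-2r)}$. Finally, $S_J^2\asymp2^{JD}$ unless $2r=d-1$, in which case $S_J=J+1$. The largest affordable $J$ gives the upper bounds.

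### E.2. Lower bounds

**A constant shift.** Take $g=x_1-\tfrac12\pm a$ and $\varepsilon=\xi$. A procedure using at most $n$ seeds learns at most $n$ independent $\mathcal N(\pm a,1)$ values. With $a$ a small multiple of $n^{-1/2}$, its risk is $\gtrsim n^{-1/2}$ for one of the two signs. In particular, every procedure has worst-case risk $\gtrsim T^{-1/2}$.

**Many local shifts.** We use Assouad's method. Write $x=(x_1,x')$ and divide $[0,1]^{d-1}$ into $M=b^{-(d-1)}$ cubes of side $b$. Let $\beta_i$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, one supported inside each cube. For $\zeta\in\{-1,1\}^M$ put
$$g_\zeta(x)=x_1-\tfrac12+a\sum_i\zeta_i\beta_i(x'),\qquad a=c_1b^s.$$
For small $c_1$, these functions satisfy the Hölder bound and (1). The disjoint regions $\{|x_1-\tfrac12|<a\beta_i(x')\}$ each have volume of order $a/M$, and the true label on the $i$th region is $\zeta_i$.

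Suppose each run above cube $i$ contributes at most $\iota$ to the Kullback–Leibler divergence between $\zeta$ and its $i$th flip, and other runs contribute nothing. By the chain rule, the divergence averaged over $i$ and $\zeta$ is at most $\iota T/M$. If this is at most $1/2$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. The average risk is then $\gtrsim a$.

*Arbitrary procedures.* Take $\varepsilon=c_1b^r\sum_i\xi_i\beta_i(x')$ with independent standard normal $\xi_i$. This noise has bounded mean-square $C^r$ norm. A run above cube $i$ with seed $j$ reveals at most $a\zeta_i+c_1b^r\xi_i^{(j)}$, so $\iota=2b^{2(s-r)}$. If $D>0$, choosing $b\asymp T^{-1/(2s+D)}$ gives risk $\gtrsim T^{-s/(2s+D)}$. The constant shift covers $D=0$. This completes (a).

*Independent procedures.* Take $\varepsilon=\xi$. Each run has fresh noise, so $\iota=2a^2$. Choosing $b\asymp T^{-1/(2s+d-1)}$ gives the bound in (b).

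*Fully synchronized procedures.* Again take $\varepsilon=\xi$. The constant shift gives risk $\gtrsim n^{-1/2}$. Next choose $M\ge2k$ with $M\asymp k$, and let $\zeta$ be uniform. At least half of the cubes are unvisited, and their signs remain uniform given the data. The risk is therefore $\gtrsim k^{-s/(d-1)}$. Since $kn\le T$,
$$\max\{n^{-1/2},k^{-s/(d-1)}\}\ge T^{-s/(2s+d-1)}.$$
This completes (b). ∎
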